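# CONFORMAL ROUTING BEYOND THE SQUARE-ROOT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner can match the best routed predictor without identifying it. We introduce PAIRCP, which learns pairs of sparse routes and occasionally evaluates both members of a pair. It has finite-sample marginal coverage. With $n$ observations and a class of complexity $d$, its excess set size over the class oracle is $\tilde O(\sqrt{d/n})$ at every coverage level in a fixed compact subinterval of $(0,1)$, for every distribution. If the oracle size is strongly convex in the level, the levels with excess above $u$ have measure $\tilde O(d/(nu^{3/2}))$. The excess at most levels is therefore $\tilde O((d/n)^{2/3})$, under arbitrary misspecification and without a Bernstein condition. We prove a matching lower bound for all valid procedures. We also show that procedures evaluating a single route incur excess of order $\sqrt{d/n}$ on a constant fraction of levels.

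## 1 INTRODUCTION

Efficiency-oriented conformal methods usually end by choosing one score. The choice is hardest when two candidates have almost equal set sizes but disagree on many labels. Such disagreement is also useful. The disputed labels are either worth including on average or worth excluding, so the union or the intersection of the two sets improves on their average. The improvement vanishes at only one exchange rate between coverage and size. This suggests that the square-root cost of selection can be avoided at most coverage levels.

Anonymous (2026, Theorem 4.1) bounds the excess set size of ROUTECP, which routes each input to $q$ of $M$ source experts, by a multiple of

$$
\sqrt{\frac{q_{\max}\log(eM/q_{\max})+V_r\log(An_{\rm tr})+\log(|\Lambda|/\delta)}{n_{\rm tr}}}+\sqrt{\frac{\log(|\Lambda|/\delta)}{n_{\rm val}}}+\varepsilon_T+\varepsilon_{\rm opt}+\varepsilon_{\rm smooth}. \tag{1.1}
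$$

Here $\Lambda$ is a candidate grid, $V_r$ and $A$ are entropy constants, and the last three terms are transport, optimization, and surrogate errors. That result assumes quadratic growth, a Bernstein condition, and regular score distributions.

Other work on learning or selecting conformal scores includes Bai et al. (2022), Liang et al. (2024), Yang and Kuchibhotla (2025), and Wu et al. (2026). For general misspecified classes, the best rates we know are of square-root order, as in minimum-volume set estimation and Neyman–Pearson classification (Scott and Nowak, 2006; Kalan and Kpotufe, 2024). Faster rates are known relative to the Bayes rule, under margin conditions and accurate approximation (Audibert and Tsybakov, 2007; Denis and Hebiri, 2017). In that setting, averaging over thresholds is known to weaken the noise conditions needed for ranking (Clémençon et al., 2008).

PAIRCP builds on two ideas. Boolean combinations of classifiers can improve their ROC curves (Haker et al., 2005; Barreno et al., 2007), and combining two predictors can give fast rates under misspecification (Audibert, 2007). The closest argument is that of Bousquet and Zhivotovskiy (2021), who abstain where two classifiers disagree and assume that abstention costs less than guessing. We have no such discount. Instead, we show that each level at which disagreement cannot be exploited uses part of the bounded total curvature of one convex function.

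We prove three things. First, a distribution-free oracle inequality limits where large excess size can occur, and raises the exponent in (1.1) from $1/2$ to $2/3$ at most levels when the oracle size is strongly convex. Second, our bound on the exceptional levels is minimax optimal, and a second route is necessary to attain it. Third, when the class approximates the true label probabilities, the same procedure has exponent $2/3$ at any prescribed regular level. All proofs are in the appendix.

## 2 ROUTED SCORES AND THE ORACLE FRONTIER

Let $P$ be the target law on $\mathcal Z=\mathcal X\times[C]$, and let $Q=P_X\times{\rm Unif}[C]$. A rule that includes label $y$ at input $x$ with probability $f(x,y)$ has coverage $Pf$ and *size* $Qf$. Sizes are thus expected cardinalities divided by $C$. We identify sets with their indicators.

Condition on the source data. Let $\mathcal H$ be the class of scores $V:\mathcal Z\to\mathbb R$ generated from the fitted experts by all admissible transports, routers, heads, and grid values. Evaluating one score costs one route, that is, at most $q_{\max}$ experts. No other feature of the architecture is used. Put

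$$
q_\alpha(V)=\inf\{s:P(V\le s)\ge1-\alpha\},\qquad R_\alpha(V)=Q\{V\le q_\alpha(V)\},\qquad R^*(\alpha)=\inf_{V\in\mathcal H}R_\alpha(V).
$$

For a randomized score, these probabilities include its auxiliary randomness.

Let $\mathcal S$ consist of $\varnothing$, $\mathcal Z$, and all sets $\{V\le s\}$ with $V\in\mathcal H$. The *oracle frontier* is

$$
F(\alpha)=\inf\{Qf:f\in{\rm conv}(\mathcal S),\ Pf=1-\alpha\},\qquad \alpha\in[0,1].
$$

It is convex with values in $[0,1]$. Mixing with $\varnothing$ shows that it is nonincreasing and that $F\le R^*$.

We observe $n$ training and $m$ calibration points, all i.i.d. from $P$. Let $\Pi(k)$ be the largest number of subsets that $\mathcal S$ cuts out of $k$ points. For $\delta\in(0,1)$, define

$$
\varepsilon^2=\frac8n\log\frac{4\Pi(2n)}\delta+\frac2m\log(2m). \tag{2.1}
$$

If $\mathcal S$ has VC dimension $d$, then $\Pi(2n)\le(2n+1)^d$. For finite $\mathcal H$, we have $\Pi(2n)\le|\mathcal H|(2n+1)$. Proposition 4.3 treats the entropy condition behind (1.1).

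Fix $\alpha_0\in(0,1/2)$, the range of levels $I_0=[\alpha_0,1-\alpha_0]$, and a computational overhead $\zeta\in(0,1]$. Throughout, $K$ denotes a constant depending only on $(\alpha_0,\zeta)$, whose value may change. We assume $\varepsilon\le\alpha_0\zeta/200$; otherwise our rate bounds are trivial. Lebesgue measure is written $|\cdot|$. Suprema and selections are assumed measurable.

## 3 CONFORMAL PAIR ROUTING

Let $P_n$ be the empirical training law. Let $Q_n$ be the empirical law of the same inputs paired with independent uniform labels. Set

$$
T=8/\alpha_0,\qquad\theta=\zeta/16,\qquad w=40\varepsilon/\zeta .
$$

At exchange rate $t$, the population and empirical gains of a rule are $W_t(f)=tPf-Qf$ and $\hat W_t(f)=tP_nf-Q_nf$. For $A,B\in\mathcal S$, write $\Delta=A\triangle B$ and

$$
\rho(A,B)=2(T+1)\Big\{\varepsilon\sqrt{(P_n+Q_n)\Delta}+\varepsilon^2\Big\}\le10T\varepsilon .
$$

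A *plan* $\pi$ is a distribution on triples $(A,B,\sigma)\in\mathcal S^2\times\{\pm1\}$. It is *feasible* if $\mathbb E_\pi P_n\Delta\ge w$. We keep one set for each pattern on the $2n$ empirical points, so feasible plans form a polytope. The objective is

$$
\mathcal L_t(\pi)=\mathbb E_\pi\big[\hat W_t(A)+\hat W_t(B)+\theta\sigma\hat W_t(\Delta)+\rho(A,B)\big],\qquad \Phi(t)=\max_{\pi\text{ feasible}}\mathcal L_t(\pi). \tag{3.1}
$$

The sign $\sigma$ records whether the disputed labels are worth including. The confidence width $\rho$ enters as a reward, which favors pairs that disagree. Feasibility leaves room for calibration to adjust the threshold.

A plan defines a randomized score. Independently for each input, draw $(A,B,\sigma)\sim\pi$ and $U\sim{\rm Unif}(0,1)$. With probability $1-\zeta$, choose one of $A,B$ by a fair coin and replace both sets by it. Then put

$$
\hat V=\begin{cases}U-2&\text{on }A\cap B,\\ U-\frac12-\frac\sigma4&\text{on }A\triangle B,\\ U+1&\text{elsewhere.}\end{cases} \tag{3.2}
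$$

This evaluates at most two routes, and at most $1+\zeta$ on average. For $|s|\le1/8$, the set $\{\hat V\le s\}$ has inclusion probability

$$
f_{\pi,s}=\mathbb E_\pi\Big[\tfrac12(\mathbf 1_A+\mathbf 1_B)+\zeta\big(\tfrac\sigma4+s\big)\mathbf 1_\Delta\Big]. \tag{3.3}
$$

**Algorithm 1** PAIRCP at level $\alpha\in I_0$

1. Find $t\in[-T,T]$ and a feasible maximizer $\pi$ of $\mathcal L_t$ with $P_nf_{\pi,0}=1-\alpha$. Lemma A.2 shows that they exist.
2. Define $\hat V_\alpha$ by (3.2).
3. Let $\hat s$ be the $\lceil(m+1)(1-\alpha)\rceil$th smallest calibration score.
4. Return $\hat C_\alpha(x)=\{y:\hat V_\alpha(x,y)\le\hat s\}$.

Steps 3 and 4 are split conformal prediction. Since the auxiliary draws are i.i.d., the calibration and test scores are exchangeable given the training stage. The usual rank argument (Vovk et al., 2005) gives $\mathbb P\{Y_*\in\hat C_\alpha(X_*)\}\ge1-\alpha$ at every level.

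## 4 THEORETICAL PROPERTIES

We control both the population risk studied in (1.1) and the size of the calibrated set:

$$
\hat R(\alpha)=\max\Big\{R_\alpha(\hat V_\alpha),\ C^{-1}\mathbb E\big[\#\hat C_\alpha(X_*)\mid\text{training stage}\big]\Big\}.
$$

A function $\Gamma$ is $\kappa$-strongly convex if $\Gamma(\alpha)-\kappa\alpha^2/2$ is convex.

**Theorem 4.1.** *For every $P$ and $\mathcal H$, there is a nonrandom $J:I_0\to[0,K\varepsilon]$ with $\int_{I_0}J\le K\varepsilon^2$ such that the following holds with probability at least $1-\delta$. There are finitely many affine functions $\ell_1,\ell_2,\dots$, each at most $F+J$ on $I_0$, for which*

$$
\hat R(\alpha)\le\max\Big\{F(\alpha)+J(\alpha),\ \max_j\Big[\ell_j(\alpha)+\frac{K\varepsilon}{\sqrt j}\Big]\Big\}\qquad\text{for all }\alpha\in I_0. \tag{4.1}
$$

*On the same event:*

*(a) $\hat R(\alpha)\le F(\alpha)+K\varepsilon\le R^*(\alpha)+K\varepsilon$ for every $\alpha\in I_0$.*

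*(b) Let $\Gamma\ge F$ be $\kappa$-strongly convex on an interval $I\subseteq I_0$, with $0<\kappa\le1$. Then for all $u>0$,*

$$
\big|\{\alpha\in I:\hat R(\alpha)>\Gamma(\alpha)+u\}\big|\le\frac{K\varepsilon^2}{\sqrt\kappa\,u^{3/2}},\qquad\text{and}\qquad\int_I(\hat R-\Gamma)_+\le K\kappa^{-1/3}\varepsilon^{4/3}. \tag{4.2}
$$

Part (a) has the familiar order. It requires no growth, Bernstein, density, or partial-sharing assumption and contains no surrogate error. The faster rate comes from (4.1): only $O(\varepsilon^2/u^2)$ lines can carry an error above $u$, and a curved frontier stays close to each line only briefly. In particular, if $R^*$ is $\kappa$-strongly convex on $I$, then outside a set of levels of measure at most $\beta$,

$$
\hat R(\alpha)-R^*(\alpha)\le K\Big(\frac{\varepsilon^2}{\beta\sqrt\kappa}\Big)^{2/3}.
$$

The curvature condition concerns one function of one variable. It allows the class to be far from the truth and to contain many distant near-minimizers. It also holds in the standard correctly specified case. Let $\eta(x,y)=P(Y=y\mid X=x)$, and suppose $\eta(X,Y)$ has density at most $c_+$ and $\alpha$-quantile $\tau_\alpha$. The smallest rule with coverage $1-\alpha$ is $\{\eta\ge\tau_\alpha\}$ (Sadinle et al., 2019). Its size $F^0(\alpha)$ has derivative $-1/(C\tau_\alpha)$ almost everywhere, and is $1/(Cc_+)$-strongly convex.

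For the lower bounds, a procedure receives $\alpha$ and $n$ labeled observations in total, and knows $P_X$. It is *valid* on a family $\mathcal P$ if its marginal coverage is at least $1-\alpha$ for all $P\in\mathcal P$ and $\alpha\in I$. Write $S_P(\alpha)$ for its expected size. It is *single-route* if it returns $\{V\le s\}$, where $V\in\mathcal H$ and $s$ may be random but are independent of the test point.

**Theorem 4.2.** *Let $I\subseteq I_0$ be an interval of positive length. There is $c=c(I)>0$ such that the following holds for $1\le d\le n$. In each part there are a class $\mathcal H$ of at most $4^d$ top-1 routed scores and a finite family $\mathcal P$ of binary-label laws, with $R^*$ being $\frac18$-strongly convex on $I$ under each law.*

*(a) Given $0<u\le c\sqrt{d/n}$, they can be chosen so that every valid procedure satisfies*

$$
\max_{P\in\mathcal P}\big|\{\alpha\in I:S_P(\alpha)>R^*(\alpha)+u\}\big|\ge c\min\Big\{1,\frac d{nu^{3/2}}\Big\}.
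$$

*(b) They can be chosen so that every valid single-route procedure satisfies*

$$
\max_{P\in\mathcal P}\big|\{\alpha\in I:S_P(\alpha)>R^*(\alpha)+c\sqrt{d/n}\}\big|\ge|I|/7 .
$$

For these classes, taking $m=n$ and $\delta=1/n$ gives $\varepsilon^2=O((d+\log n)/n)$. Appendix A.2 shows that the tail bound in (4.2) then also holds for $S_P$. It is therefore optimal up to constants when $d\ge\log n$, throughout the range in part (a). Exceptional levels cannot be removed, and more than two routes cannot improve the order. Part (b) covers any method that fits one score in $\mathcal H$ and calibrates it, including the pre-certification predictor in (1.1).

The next statement connects Theorem 4.1 to classes controlled by covering numbers.

**Proposition 4.3.** *Suppose that on any $2n$ points, some subset of $\mathcal H$ with at most $e^D$ elements is a $1/n$-cover in maximum norm. Using $n$ additional target observations, one can choose $\mathcal H'\subseteq\mathcal H$ with at most $e^D$ elements whose frontier satisfies, with probability at least $1-\delta$,*

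$$
F_{\mathcal H'}(\alpha)\le R_\alpha(V)+Q\{0<V-q_\alpha(V)\le10/n\}+K\,\frac{D+\log(2/\delta)}n
$$

*for all $V\in\mathcal H$ and $\alpha\in I_0$.*

The entropy bound used by Anonymous (2026, proof of Lemma A.3) gives
$$D=O\big(q_{\max}\log(eM/q_{\max})+V_r\log(An)+\log|\Lambda|\big).$$
Their boundary condition makes the middle term $O(1/n)$ for the oracle scores. Running PAIRCP on $\mathcal H'$ with $m\ge n$ thus gives both parts of Theorem 4.1 against $R^*$, with probability $1-2\delta$. Here $\varepsilon$ has the order of the first term in (1.1), and part (b) is applied with $\Gamma$ equal to $R^*$ plus a constant of order $\varepsilon^2$.

Finally, standard margin arguments show that PAIRCP adapts to an accurate model.

**Proposition 4.4.** *Fix $\alpha\in I_0$. Suppose $\eta(X,Y)$ has density between $c_->0$ and $c_+<\infty$ on a neighborhood of $\tau_\alpha$. Suppose also that $\mathcal H$ contains a score $1-\tilde\eta$ with $\tilde\eta\ge0$ and $\|\tilde\eta-\eta\|_{L_2(Q)}\le a$. On the event of Theorem 4.1,*

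$$
\hat R(\alpha)-F^0(\alpha)\le K'\big(\varepsilon^{4/3}+a^{4/3}\big),
$$

*where $K'$ depends only on $\alpha_0,\zeta,C,c_\pm$, and the radius of the neighborhood.*

Since $\mathcal H$ is built from fitted experts, $a$ includes both approximation error and source/transport error. Both enter the ROUTECP bound linearly.

## 5 CONCLUDING REMARKS

Evaluating a second route on any fixed fraction of inputs changes the optimal exponent from $1/2$ to $2/3$ at most levels of a curved frontier. The score is randomized and depends on $\alpha$, the constants grow as $\zeta\downarrow0$, and the exceptional levels are not identified. We assume exact optimization. For a finite list of trained candidates, (3.1) is a linear program of polynomial size at each $t$; we claim no efficient algorithm for a full neural class. Like (1.1), our bounds do not cover the subsequent deletion of experts by a safety certificate.

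# APPENDIX

## A THEORETICAL DETAILS AND PROOFS

### A.1 AUXILIARY BOUNDS

We begin with the deviation event on which all upper bounds are proved.

**Lemma A.1.** *With probability at least $1-\delta$, for all $A,B\in\mathcal S$ and $|t|\le T$,*

$$
|(P-P_n)A|\le2\varepsilon,\qquad|(P-P_n)\Delta|\le4\varepsilon,
$$
$$
|(W_t-\hat W_t)(\mathbf 1_A-\mathbf 1_B)|\le\rho(A,B),\qquad|(W_t-\hat W_t)(\Delta)|\le\rho(A,B).
$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class with growth function $\Pi'$, put $b=2\sqrt{\log(4\Pi'(2n)/\delta')/n}$. Each of the inequalities
$$(P-P_n)E\le b\sqrt{PE},\qquad(P_n-P)E\le b\sqrt{P_nE}$$
holds for all $E$ in the class with probability at least $1-\delta'$.

Apply them under both $P$ and $Q$ to the sets $A\setminus B$, with $\Pi'\le\Pi^2$ and $\delta'=\delta/4$. Then $b\le\varepsilon$. The first inequality gives $\sqrt{PE}\le\sqrt{P_nE}+\varepsilon$, so $|(P-P_n)E|\le\varepsilon\sqrt{P_nE}+\varepsilon^2$. The same holds for $Q$. Taking $B=\varnothing$ gives the first claim. Adding the bounds for $A\setminus B$ and $B\setminus A$ gives the others. □

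**Lemma A.2.** *Step 1 of Algorithm 1 has a solution for every sample and every $\alpha\in I_0$.*

*Proof.* Since $Q_n\Delta\le Q_nA+Q_nB$, the $Q_n$-parts of the three gains in (3.1) have nonpositive sum.

Take $t=T$. The feasible plan with mass $1-w$ on $(\mathcal Z,\mathcal Z,1)$ and mass $w$ on $(\mathcal Z,\varnothing,1)$ has value at least $(2-w)T-2$. For any plan, put $v=\mathbb E_\pi[2-P_nA-P_nB]\ge\mathbb E_\pi P_n\Delta$. Its value is at most $T(2-v/2+10\varepsilon)$. A maximizer therefore has
$$v\le2w+4/T+20\varepsilon\le\alpha_0,$$
and so $P_nf_{\pi,0}\ge1-v\ge1-\alpha$.

At $t=-T$, the plan with masses $1-w$ on $(\varnothing,\varnothing,1)$ and $w$ on $(\mathcal Z,\varnothing,-1)$ has value at least $-wT-2$. With $v=\mathbb E_\pi[P_nA+P_nB]$, any plan has value at most $T(-v/2+10\varepsilon)$. A maximizer thus has $P_nf_{\pi,0}\le v\le\alpha_0\le1-\alpha$.

Consider the set of $t\in[-T,T]$ with a maximizer satisfying $P_nf_{\pi,0}\ge1-\alpha$, and the corresponding set for $\le$. Both are nonempty, both are closed by compactness, and they cover $[-T,T]$. Hence they meet. At a common point, mix the two maximizers. □

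For the solution $(t,\pi)$ at level $\alpha$, write

$$
p=\mathbb E_\pi P_n\Delta,\qquad G=\mathbb E_\pi|\hat W_t(\Delta)|,\qquad\bar\rho=\mathbb E_\pi\rho(A,B),\qquad r=2\bar\rho-\theta G .
$$

Signs do not affect feasibility, so $\sigma\hat W_t(\Delta)=|\hat W_t(\Delta)|$ holds $\pi$-almost surely. Put $z=w+2\varepsilon<\alpha_0/4$, and define

$$
F_z(\beta)=\frac{F(\beta-z)+F(\beta+z)}2,\qquad\varphi(t)=\sup_{z\le\beta\le1-z}\{t(1-\beta)-F_z(\beta)\},\qquad\ell^t(\beta)=t(1-\beta)-\varphi(t).
$$

For every real $t$, the affine function $\ell^t$ is at most $F_z$ on $I_0$. The function $\varphi$ is convex with slopes in $[0,1]$.

**Lemma A.3.** *On the event of Lemma A.1, $\hat R(\alpha)\le\ell^t(\alpha)+r+(2T+1)/m$ for every $\alpha\in I_0$.*

*Proof.* We first compare $\pi$ with plans in which one member of the pair is replaced by an oracle set. Fix $\beta\in[z,1-z]$ and $f_\pm\in{\rm conv}(\mathcal S)$ with $Pf_\pm=1-\beta\pm z$. Independently of $(A,B,\sigma)\sim\pi$, choose a fair sign and draw $A'\in\mathcal S$ from a distribution with the corresponding mean $f_\pm$. For each fixed $B$,

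$$
\mathbb E\,P_n(A'\triangle B)\ge\tfrac12(P_nf_+-P_nB)+\tfrac12(P_nB-P_nf_-)\ge z-2\varepsilon=w .
$$

Thus $(A',B)$, with optimal signs, is a feasible plan. Replacing $A'$ by its representative changes no empirical quantity. Dropping the nonnegative sign term and using Lemma A.1 gives

$$
\Phi(t)\ge\mathbb E[\hat W_t(A')+\hat W_t(B)+\rho(A',B)]\ge\mathbb E[W_t(A')-W_t(B)+2\hat W_t(B)].
$$

The same holds with $A$ in place of $B$. Average the two inequalities and substitute $\Phi(t)=\mathbb E[\hat W_t(A)+\hat W_t(B)]+\theta G+\bar\rho$. Optimizing over $f_\pm$ and $\beta$ yields

$$
\varphi(t)\le W_t(\bar f)+\theta G+\bar\rho,\qquad\bar f=\tfrac12\mathbb E_\pi(\mathbf 1_A+\mathbf 1_B).
$$

For $|s|\le1/8$, equation (3.3) and Lemma A.1 give

$$
W_t(f_{\pi,s})-W_t(\bar f)\ge\zeta\,\mathbb E_\pi\big[(\sigma/4+s)\hat W_t(\Delta)\big]-\bar\rho\ge2\theta G-\bar\rho .
$$

Hence $\varphi(t)\le W_t(f_{\pi,s})+r$, or equivalently

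$$
Qf_{\pi,s}\le\ell^t(1-Pf_{\pi,s})+r\qquad(|s|\le1/8). \tag{A.1}
$$

Next we locate the threshold. Lemma A.1 gives $|(P-P_n)f_{\pi,s}|\le4\varepsilon$. Also $P_nf_{\pi,s}=1-\alpha+\zeta ps$ and $\zeta p/8\ge5\varepsilon$. Therefore

$$
Pf_{\pi,-1/8}\le1-\alpha-\varepsilon,\qquad Pf_{\pi,1/8}\ge1-\alpha+\varepsilon. \tag{A.2}
$$

The score has a continuous distribution. Its population quantile thus lies in $(-1/8,1/8)$ and has coverage exactly $1-\alpha$. By (A.1), $0\le R_\alpha(\hat V_\alpha)\le\ell^t(\alpha)+r$.

Finally, condition on the training stage and let $\hat\beta$ be the population miscoverage at $\hat s$. Since $1/m\le\varepsilon^2$, the rank $k=\lceil(m+1)(1-\alpha)\rceil$ is at most $m$, and $|k/m-(1-\alpha)|\le2/m<\varepsilon/2$. The variable $1-\hat\beta$ is the $k$th of $m$ uniform order statistics. Its mean is $k/(m+1)$, so $|\mathbb E\hat\beta-\alpha|\le1/m$.

The empirical distribution function has uniform error above $\varepsilon/2$ with probability at most $2e^{-m\varepsilon^2/2}\le1/m$ (Massart, 1990). Outside that event, $|\hat\beta-\alpha|<\varepsilon$, so (A.1) and (A.2) bound the size by $\ell^t(\hat\beta)+r$. On that event, the size is at most $1\le\ell^t(\hat\beta)+r+T+1$, because $\ell^t(\alpha)+r\ge0$. Taking expectations and using that $\ell^t$ is affine proves the lemma. □

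The next lemma shows that a positive remainder $r$ forces $\Phi$ to bend near $t$. The function $\Phi$ is defined on all of $\mathbb R$, is convex, and does not depend on $\alpha$. Its slopes lie in $[0,2]$, because $P_n\Delta\le\min\{P_nA+P_nB,\ 2-P_nA-P_nB\}$. Its second derivative is therefore a measure $\nu$ of total mass at most 2.

**Lemma A.4.** *There is $K_1=K_1(\alpha_0,\zeta)$ such that, if $r>0$, then*

$$
r\le2K_1\varepsilon\sqrt p\qquad\text{and}\qquad\nu\big((t-h,t+h)\big)\ge\theta p,\quad\text{where }h=\frac{4K_1\varepsilon}{\theta\sqrt p}.
$$

*Proof.* If $r>0$, then $G<2\bar\rho/\theta\le20T\varepsilon/\theta$. Since $\varepsilon\le p\le1$, we obtain $\mathbb E_\pi Q_n\Delta\le Tp+G\le Kp$. Jensen's inequality now gives $\bar\rho\le K_1\varepsilon\sqrt p$, which proves the first claim.

Evaluate $\mathcal L_{t+h}$ at the pairs of $\pi$ with all signs $+1$, and $\mathcal L_{t-h}$ at the same pairs with all signs $-1$. This gives

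$$
\Phi(t+h)+\Phi(t-h)-2\Phi(t)\ge2\theta hp-2\theta G\ge2\theta hp-4\bar\rho\ge\theta hp .
$$

The left side equals $\int(h-|t'-t|)_+\,\nu(dt')$, which is at most $h\,\nu((t-h,t+h))$. □

### A.2 ORACLE INEQUALITY AND SEPARATION PROOFS

*Proof of Theorem 4.1.* Put $J=F_z-F+(2T+1)/m$. On $[\alpha_0/2,1)$ the slopes of $F$ lie in $[-2/\alpha_0,0]$. Since

$$
F_z(\alpha)-F(\alpha)=\tfrac12\int(z-|\beta-\alpha|)_+\,F''(d\beta),
$$

we have $0\le F_z-F\le z/\alpha_0$ on $I_0$, and $\int_{I_0}(F_z-F)\le z^2/\alpha_0$. Together with $1/m\le\varepsilon^2$, this proves the claims about $J$.

Work on the event of Lemma A.1. At levels with $r\le0$, Lemma A.3 gives $\hat R\le F+J$. Assign every other level to the class $k\ge0$ for which $2^{-k-1}<p\le2^{-k}$. Only finitely many classes occur, since $p\ge w$.

Fix $k$, and let $h_k=4K_1\varepsilon2^{(k+1)/2}/\theta$. By Lemma A.4, each exchange rate $t$ used in class $k$ satisfies $\nu((t-h_k,t+h_k))\ge\theta2^{-k-1}$. A $2h_k$-separated set of these rates thus has at most $2^{k+2}/\theta$ elements. Taking a maximal such set, we cover all the rates by that many closed intervals of length $4h_k$.

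Let $\mathcal T_k$ contain the endpoints of these intervals. Add the finite points among $\inf\{t:\varphi'_+(t)\ge i2^{-k}\}$, $1\le i\le2^k$. Then $\mathcal T_k$ has at most $K2^k$ elements. Each rate $t$ in class $k$ lies in an interval with endpoints in $\mathcal T_k$ and length at most $4h_k$, inside which $\varphi'$ varies by at most $2^{-k}$. On this interval, the concave function $t\mapsto\ell^t(\alpha)$ exceeds its chord by at most $4h_k2^{-k}$. Combining this with the bound on $r$ in Lemma A.4,

$$
\ell^t(\alpha)+r\le\max_{t'\in\mathcal T_k}\ell^{t'}(\alpha)+K\varepsilon2^{-k/2}.
$$

List the functions $\ell^{t'}+(2T+1)/m$, first for $t'\in\mathcal T_0$, then for $t'\in\mathcal T_1$, and so on. Each is at most $F+J$. A function from $\mathcal T_k$ has index $j\le K2^k$, so $2^{-k/2}\le K/\sqrt j$. Lemma A.3 now gives (4.1), and (a) follows.

For (b), we may assume $u\le1$, since $\hat R\le1$ and $\Gamma\ge0$. By Markov's inequality, $|\{J>u/2\}|\le K\varepsilon^2/u$. Write $v_j=K\varepsilon/\sqrt j$ for the terms in (4.1). Suppose $J(\alpha)\le u/2$ and $\hat R(\alpha)>\Gamma(\alpha)+u$. Then some $j$ satisfies

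$$
-u/2\le\Gamma(\alpha)-\ell_j(\alpha)<v_j-u .
$$

This requires $v_j>u/2$, and it confines $\Gamma(\alpha)-\ell_j(\alpha)$ to an interval of length at most $v_j$.

On each of its at most two monotone pieces, a $\kappa$-strongly convex function changes by at least $\kappa x^2/2$ over a distance $x$. The levels assigned to $j$ therefore have measure at most $2\sqrt{2v_j/\kappa}$. Summing over $j$ gives

$$
K\sqrt{\frac\varepsilon\kappa}\sum_{1\le j\le K\varepsilon^2/u^2}j^{-1/4}\le\frac{K\varepsilon^2}{\sqrt\kappa\,u^{3/2}}.
$$

This bound also absorbs $K\varepsilon^2/u$, proving the tail inequality. Write it as $bu^{-3/2}$, where $b=K\varepsilon^2/\sqrt\kappa$. For any measurable $E\subseteq I$,

$$
\int_E(\hat R-\Gamma)_+\le\int_0^\infty\min\{|E|,bu^{-3/2}\}\,du=3b^{2/3}|E|^{1/3}. \tag{A.3}
$$

Taking $E=I$ completes the proof. □

To pass to unconditional size, take $\delta=1/n$, a nonrandom $\Gamma$, and $E=\{\alpha\in I:S_P(\alpha)>\Gamma(\alpha)+u\}$. Taking expectations in (A.3) gives $u|E|\le3b^{2/3}|E|^{1/3}+|E|/n$. Thus $|E|\le6^{3/2}bu^{-3/2}$ for $u\ge2/n$. For smaller $u$ this bound exceeds one.

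Both lower bounds use Assouad's hypercube method. We use the inequality ${\rm KL}({\rm Ber}(x),{\rm Ber}(x'))\le\frac{16}3(x-x')^2$ for $x,x'\in[1/4,3/4]$. By Pinsker's inequality, divergence at most $1/3$ implies total variation at most $1/2$. Also, a $[0,1]$-valued variable with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$.

*Proof of Theorem 4.2(a).* Let $N$ be the largest even integer not exceeding

$$
\min\Big\{\frac1{12\sqrt u},\ \frac d{2^{15}nu^2}\Big\},
$$

and put $\gamma=16Nu$. Taking $c$ small makes $N$ larger than any required constant depending on $I$. Note that $\gamma\le1/(8N)$ and $\gamma\le\frac43\sqrt u$.

Let $X=(j,i,\xi)$ have independent coordinates, with $j$ uniform on $[N/2]$, $i$ uniform on $[d]$, and $\xi$ of density $1-|\xi|$ on $[-1,1]$. Identify $(X,1)$ with $(j,i,\xi)$ and $(X,2)$ with $(N+1-j,i,\xi)$. Then $\mathcal Z$ consists of $N$ blocks, each of $Q$-mass $1/N$. For signs satisfying $\omega_{N+1-j,i}=-\omega_{j,i}$, define $P_\omega$ by

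$$
\eta(j,i,\xi)=\eta_j+\gamma\,\omega_{j,i}\,{\rm sign}(\xi),\qquad\eta_j=\frac34-\frac{2j-1}{4N}.
$$

The two label probabilities sum to one and lie in $[1/4,3/4]$, and $dP_\omega/dQ=2\eta$. Flipping one free sign gives an $n$-sample divergence of at most

$$
n\cdot\frac2{Nd}\cdot\frac{16}3(2\gamma)^2=\frac{2^{15}nNu^2}{3d}\le\frac13 .
$$

For $v=(v^0,v^1)\in\{\pm1\}^{2d}$, let $V_v(j,i,\xi)=j-v_i^{\,j\bmod2}\,\xi$. Each such score routes every region $i$ to one of four fixed experts.

We compute the oracle. Every score has a continuous distribution, and the size of $\{V_v\le s\}$ does not depend on $v$. A threshold splits at most two adjacent blocks. Coverage is largest when $v$ agrees with $\omega$ on them, which is possible because their parities differ. Let $g(\mu)$ be this largest coverage at size $\mu$. Then $g(R^*(\alpha))=1-\alpha$, and all slopes of $g$ lie in $[1/2,3/2]$.

Put $\mu_j=(j-\frac12)/N$. For $1\le j<N$ and $0<\tau<1$, the threshold $j+\tau$ gives size $\mu=\mu_j+\tau/N$, and

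$$
g'(\mu)=2\{(1-\tau)(\eta_j-\gamma)+\tau(\eta_{j+1}+\gamma)\},\qquad g''(\mu)=-1+4N\gamma\in[-1,-\tfrac12].
$$

At $\mu_j$, the slope drops from $2(\eta_j+\gamma)$ to $2(\eta_j-\gamma)$. Hence $R^*$ is strongly convex on $[1/N,1-1/N]\supseteq I$, with constant $\frac12(\frac23)^3>\frac18$.

Let $\alpha_j=1-g(\mu_j)$, which does not depend on $\omega$. The oracle set at $\alpha_j$ is $B_j=\{\eta>\eta_j\}$, up to a null set. Consecutive $\alpha_j$ are between $1/(2N)$ and $3/(2N)$ apart. With $h=\sqrt u/12\le1/(144N)$, the intervals $I_j=[\alpha_j-h,\alpha_j+h]$ are disjoint. For large $N$, at least $|I|N/3$ of them lie in $I$.

Fix $\alpha\in I_j\subseteq I$. We have $|R^*(\alpha)-\mu_j|\le2h$. Between these two sizes, $g'$ is within $2(\gamma+h)$ of $2\eta_j$. Therefore

$$
R^*(\alpha)\le\mu_j+\frac{\alpha_j-\alpha}{2\eta_j}+8h(\gamma+h)<\mu_j+\frac{\alpha_j-\alpha}{2\eta_j}+u. \tag{A.4}
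$$

Let $f_\omega$ be the procedure's inclusion probability, averaged over its data and randomness. Let $H_\omega$ be the $Q$-average of $|f_\omega-\mathbf 1_{B_j}|$ over block $j$. Then

$$
2\eta_j(Qf_\omega-\mu_j)-\{P_\omega f_\omega-(1-\alpha_j)\}=2Q\big(|\eta-\eta_j|\,|f_\omega-\mathbf 1_{B_j}|\big)\ge2\gamma H_\omega/N .
$$

Validity and (A.4) give $Qf_\omega-R^*(\alpha)>16uH_\omega-u$.

Flipping $\omega_{j,i}$ complements $B_j$ on cell $(j,i)$, and changes $f_\omega$ by at most $1/2$ at every point. So $H_\omega$ has mean at least $1/4$ under uniform $\omega$. The excess therefore exceeds $u$ for at least one seventh of the sign arrays. By Fubini's theorem, some $\omega$ has excess above $u$ on a set of measure at least $2h|I|N/21$. This is at least $c\min\{1,d/(nu^{3/2})\}$. □

*Proof of Theorem 4.2(b).* Let $X=(i,\xi_+,\xi_-)$ be uniform on $[d]\times[-1,1]^2$, with labels $y=\pm1$. Put $\gamma=\frac12\sqrt{d/n}$. For $\omega,v\in\{\pm1\}^d$, define

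$$
\eta(x,y)=\frac12+\frac y8\{(1+\gamma\omega_i)\xi_++(1-\gamma\omega_i)\xi_-\},\qquad V_v(x,y)=-y\,\xi_{v_i}.
$$

Let $H$ be the fraction of coordinates where $v$ and $\omega$ differ. The sublevel set of size $\mu$ is $\{y\xi_{v_i}\ge1-2\mu\}$. Direct integration gives its coverage as

$$
g(\mu)-\tfrac12\gamma H\mu(1-\mu),\qquad g(\mu)=\mu+\tfrac14(1+\gamma)\mu(1-\mu).
$$

Thus $\mu^*=R^*(\alpha)$ solves $g(\mu^*)=1-\alpha$. Since $g'\in[1/2,3/2]$ and $g''\le-1/2$, the function $R^*$ is $\frac18$-strongly convex. Moreover, $\min\{\mu^*,1-\mu^*\}\ge2\alpha_I/3$, where $\alpha_I$ is the distance from $I$ to $\{0,1\}$.

A single-route procedure selects a random pair $(v,\mu)$. Expanding $g$ at $\mu^*$ and using validity gives

$$
g'(\mu^*)\,\mathbb E(\mu-\mu^*)\ge\mathbb E\big[\tfrac14(\mu-\mu^*)^2+\tfrac12\gamma H\mu(1-\mu)\big]\ge\frac{\gamma\alpha_I^2}9\,\mathbb EH .
$$

The last step uses $\gamma H\le1$ and the identity $(\mu-\mu^*)^2+\mu(1-\mu)=(1-\mu)(\mu^*)^2+\mu(1-\mu^*)^2$.

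Flipping $\omega_i$ changes $\eta$ by at most $\gamma/2$ on a region of probability $1/d$. The $n$-sample divergence is at most $4n\gamma^2/(3d)=1/3$. Hence $\mathbb EH$ averages at least $1/4$ over $\omega$. At each level, at least one seventh of the sign vectors therefore have excess at least $\gamma\alpha_I^2/108$. Fubini's theorem completes the proof. □

### A.3 ENTROPY CLASSES AND PRESCRIBED LEVELS

*Proof of Proposition 4.3.* Replace each additional label by a uniform label with probability $1/2$. This gives a sample from $\bar P=(P+Q)/2$. Let $\mathcal H'$ be a $1/n$-cover on that sample, and put $b=12\{D+\log(2/\delta)\}/n$.

We claim that, with probability at least $1-\delta$, any $V,V'\in\mathcal H$ that are within $1/n$ on the sample satisfy $\bar P(|V-V'|>5/n)\le b$. We use the classical double-sample argument. Suppose a pair violates the claim. Since $nb\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, an independent sample of size $n$ has at least $nb/2$ points where the pair differs by more than $5/n$.

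Replace both scores by their representatives in a cover of the pooled sample. These differ by more than $3/n$ on at least $nb/2$ points, all in the second sample. Under independent swaps of corresponding observations, this has probability at most $2^{-nb/2}$ for each pair of representatives. The claim thus fails with probability at most $2e^{2D}2^{-nb/2}\le\delta$.

Given $V$, take its representative $V'\in\mathcal H'$ and let $A=\{V'\le q_\alpha(V)+5/n\}$. Then

$$
PA\ge1-\alpha-2b,\qquad QA\le Q\{V\le q_\alpha(V)+10/n\}+2b .
$$

Mixing $A$ with $\mathcal Z$, with weight $\min\{1,2b/\alpha\}$ on $\mathcal Z$, restores coverage to at least $1-\alpha$. It adds at most $2b/\alpha_0$ to the size. □

*Proof of Proposition 4.4.* By enlarging $K'$, we may assume that $\varepsilon$ and $a$ are small. Let $|\beta-\alpha|\le z$ and $B_\beta=\{\eta\ge\tau_\beta\}$. Since $dP=C\eta\,dQ$, we have $\tau_\beta\ge\beta/C$. The upper density bound then gives $Q(|\eta-\tau_\beta|\le s)\le K's$ for all $s>0$.

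For any rule with $Pf=1-\beta$,

$$
e(f):=Qf-F^0(\beta)=\tau_\beta^{-1}Q\big(|\eta-\tau_\beta|\,|f-\mathbf 1_{B_\beta}|\big).
$$

Splitting according to whether $|\eta-\tau_\beta|\le s$ gives

$$
Q|f-\mathbf 1_{B_\beta}|\le\inf_{s>0}\{K's+e(f)/s\}\le K'\sqrt{e(f)}. \tag{A.5}
$$

Let $g$ include the labels with $\tilde\eta$ above a threshold $\tau\ge0$, with ties randomized so that $Pg=1-\beta$. From $\beta\le P(\tilde\eta\le\tau)\le C(\tau+a)$, we get $\tau\ge\alpha_0/(4C)$ for small $a$. Also $Q\{(\tilde\eta-\tau)(g-\mathbf 1_{B_\beta})\}\ge0$ and $Q\{\eta(g-\mathbf 1_{B_\beta})\}=0$. By Cauchy–Schwarz and (A.5),

$$
\tau e(g)\le Q\{(\tilde\eta-\eta)(g-\mathbf 1_{B_\beta})\}\le K'a\,e(g)^{1/4}.
$$

The rule $g$ is a pointwise limit of rules in ${\rm conv}(\mathcal S)$, and $F$ is continuous on $(0,1)$. Hence $F(\beta)\le Qg\le F^0(\beta)+K'a^{4/3}$. The lower density bound makes $(F^0)'(\beta)=-1/(C\tau_\beta)$ Lipschitz near $\alpha$. Averaging over $\beta=\alpha\pm z$ gives

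$$
F_z(\alpha)\le F^0(\alpha)+K'(\varepsilon^2+a^{4/3}).
$$

Now put $\hat e=\hat R(\alpha)-F^0(\alpha)\ge0$, and let $f=f_{\pi,s}$ at the population quantile $s$. Each integrand in (3.3) takes values in $[0,1]$, and lies in $[1/8,7/8]$ on its set $\Delta$. Therefore $|f-\mathbf 1_{B_\alpha}|\ge\frac18\mathbb E_\pi\mathbf 1_\Delta$.

Since $P\le CQ$, inequality (A.5) gives $\mathbb E_\pi P\Delta\le K'\sqrt{\hat e}$. Lemma A.1 and $4\varepsilon\le p/10$ then give $p\le K'\sqrt{\hat e}$. By Lemmas A.3 and A.4,

$$
\hat e\le K'(\varepsilon^2+a^{4/3})+K'\varepsilon\,\hat e^{1/4}.
$$

Young's inequality yields $\hat e\le K'(\varepsilon^{4/3}+a^{4/3})$. □
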